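\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, geometry, enumitem, mathptmx}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ov}[1]{\overline{#1}}

\title{On the Common Term Problem for Dwindling Systems:\\ A Short Proof of Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Ak\c{c}am, Hono and Narendran proved that the \emph{Common Term~(CT)}
  problem is undecidable for finite, convergent, \emph{dwindling} string
  rewriting systems. We give a shorter proof, by a direct simulation of string
  rewriting. The construction is one pair of rule schemes together with its
  mirror image, and it is verified by a single induction. It also gives one
  fixed system of this kind for which the problem is undecidable, even when
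  one of the two input strings is a fixed letter.
\end{abstract}

\section{Introduction}
In unification the terms are given and a substitution is sought. Ak\c{c}am,
Hono and Narendran~\cite{AHN} turned this around: given two substitutions, they
ask for a non-ground term on which the two agree modulo an equational theory.
Their motivation was the search for expressions whose value is preserved by the
body of a loop. When all function symbols are unary, terms become strings and
the question takes the following form.

\medskip\noindent
{\large\bf Common Term Problem (CT)}

\begin{description}[align=left]
\item[Input:] A finite string rewriting system $S$ over $\Sigma$, together
  with $\alpha,\beta\in\Sigma^*$.
\item[Question:] Is $\alpha W \approx_S \beta W$ for some $W\in\Sigma^*$?
\end{description}

\noindent
\underline{Example 1}: Let $S=\{ac\to\lambda,\; bc\to b\}$, where $\lambda$ is
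the empty string, and let $\alpha=ba$, $\beta=b$. Then $W=c$ is a solution,
since $bac\to b$ and $bc\to b$. If we think of $\alpha$ and $\beta$ as stacks,
the same letter $c$ pops the first and leaves the second alone.

\medskip
Each rule in this example erases a non-empty suffix of its left-hand side. Such
systems are called \emph{dwindling}, and the main theorem of~\cite{AHN} states
that CT is undecidable for finite, convergent, dwindling systems.

We reprove this theorem by letting the two stacks hold the two halves of a
string that is being rewritten by an arbitrary system~$T$. A step of $T$ pops a
left-hand side from one stack and pushes the right-hand side on the other, and
two dwindling rules suffice to do this. The main task is to show that an
arbitrary solution $W$ can do nothing else, and this comes down to computing
the longest common suffix of two left-hand sides. The only undecidability
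result we assume is the Post--Markov theorem on the word problem for semigroups.

\section{Definitions}
Our terminology is that of~\cite{BO}. A \emph{string rewriting system}~$S$ over
a finite alphabet $\Sigma$ is a set of rules $\ell\to r$ with
$\ell,r\in\Sigma^*$. All systems in this paper are finite. We write
$x\ell y\to_S xry$ for one rewrite step, $\to_S^*$ for zero or more steps, and
$\approx_S$ for the congruence generated by~$S$. A string is \emph{reducible}
if it contains a left-hand side~(lhs), and \emph{irreducible} otherwise. We
call $S$
\begin{itemize}
\item[-] \emph{convergent} if it is terminating and confluent;
\item[-] \emph{length-reducing} if $|r|<|\ell|$ for each rule $\ell\to r$;
\item[-] \emph{monadic} if $|r|\le 1$ for each rule $\ell\to r$;
\item[-] \emph{dwindling} if $r$ is a proper prefix of $\ell$ for each rule
  $\ell\to r$.
\end{itemize}

We use two textbook facts~\cite{BO}. First, if $S$ is convergent,
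$u\approx_S v$ and $v$ is irreducible, then $u\to_S^* v$. Second, a terminating
system is convergent if it has no \emph{overlaps}, i.e., if no lhs is a
substring of the lhs of another rule, and no non-empty proper suffix of an lhs
is a proper prefix of an lhs.

\section{Common Term Problem}
For monadic convergent systems CT, also called the common multiplier problem,
can be solved in polynomial time~\cite{OND}. For length-reducing convergent
systems it is undecidable~\cite{Otto}, even for a fixed system~\cite{OND}.

The closest earlier work is the proof for dwindling systems in~\cite{AHN},
which reappears in~\cite{ACHNP}. It starts from the generalized Post
correspondence problem and uses three encoding homomorphisms and four classes
of rules. A solution there has two phases. The first writes a word on both
stacks, in two different encodings, and the second erases it domino by domino,
with a separator symbol to keep the stacks in step. The correctness argument
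has to recover this shape from a minimal solution. The reduction below has
neither phases nor separators, and its only encoding is a mirrored copy of the
alphabet.

Two ideas are taken from~\cite{AHN}: the left context can decide how much of a
newly read block a dwindling rule keeps, and overlaps can be avoided with
letters that occur only at the end of an lhs. Storing a tape on two stacks is a
classical device~\cite{HU}.

\subsection{Dwindling CT problem}
We reduce from the following \emph{erasure problem}.

\begin{description}[align=left]
\item[Given:] A finite system $T$ over an alphabet $A$ in which every lhs is
  non-empty, and a string $u\in A^*$.
\item[Question:] Does $u\to_T^*\lambda$ hold?
\end{description}

This problem is undecidable even for a fixed~$T$. Indeed, by the Post--Markov
theorem~\cite{Post,Markov} (see \cite[Chapter~12]{Rotman}), there are a finite
set $E$ of equations between non-empty strings and a fixed string $v$ such that
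it is undecidable whether a given string $w$ satisfies $w\approx_E v$. Let $T$
consist of the equations of $E$, oriented both ways, and the rule
$\$v\$\to\lambda$, where $\$$ is a new letter. Only this last rule can remove a
$\$$, so $\$w\$\to_T^*\lambda$ if and only if $w\approx_E v$. (The generalized
Post correspondence problem is itself commonly proved undecidable from
reachability in string rewriting systems; see~\cite{Nicolas}.)

\medskip
Now let $(T,u)$ be any instance of the erasure problem. We may assume that $T$
contains the rule $a\to a$ for each $a\in A$, since these rules do not
change~$\to_T^*$. Take a disjoint copy $\ov{A}=\{\ov{a}\mid a\in A\}$ of $A$
and a new letter~$\#$. Put $\ov{\#}=\#$, and define the mirror image of a
string over $A$ by
\[ \ov{a_1a_2\cdots a_n} \;=\; \ov{a_n}\cdots\ov{a_2}\;\ov{a_1}. \]

For each rule $\ell\to r$ of $T$ and each $c\in A\cup\{\#\}$, we introduce two
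new letters $L=L_{\ell,r,c}$ and $R=R_{\ell,r,c}$, called \emph{commands}, and
the rules
\begin{align*}
  \ell\;\ov{r}\,L &\;\to\; \lambda, & \ov{c}\;\ov{r}\,L &\;\to\; \ov{c}\;\ov{r},\\
  \ov{\ell}\;r\,R &\;\to\; \lambda, & c\;r\,R &\;\to\; c\;r.
\end{align*}
These are all the rules of~$S$. Its alphabet $\Sigma$ consists of $A$,
$\ov{A}$, $\#$ and the commands. We call $\ov{r}L$ the \emph{block} of $L$ and
$rR$ the \emph{block} of~$R$. Since $\ell\in A^+$, the following properties can
be read off from the rules.
\begin{itemize}
\item[(a)] Every lhs contains exactly one command, which is its last letter.
  No right-hand side contains a command.
\item[(b)] Every command occurs in exactly two rules. Their left-hand sides
  have different letters just before the block, so the block is their longest
  common suffix.
\end{itemize}
The system $S$ is finite and dwindling, and hence terminating. By~(a), an
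overlap could only consist of one lhs being a suffix of another, and
(b)~excludes this. Thus $S$ is convergent. The instance of CT is $S$ together
with
\[ \alpha=\#u, \qquad \beta=\#. \]

To see what the blocks do, call a pair $(x,y)\in A^*\times A^*$ a
\emph{position}. It stands for the string $xy$ cut in two, and it is stored as
the two stacks $\#x$ and~$\#\ov{y}$. A rule $\ell\to r$ of $T$ allows the
\emph{left move} from $(x\ell,y)$ to $(x,ry)$ and the \emph{right move} from
$(x,\ell y)$ to $(xr,y)$. Either move rewrites $x\ell y$ to $xry$, and either
is carried out by appending one block to both stacks:
\begin{align}
  \#x\ell\cdot\ov{r}L &\;\to_S\; \#x, &
  \#\ov{y}\cdot\ov{r}L &\;\to_S\; \#\ov{ry} &&
  \text{if $\#\ov{y}$ ends in $\ov{c}$;} \label{left}\\
  \#x\cdot rR &\;\to_S\; \#xr, &
  \#\ov{\ell y}\cdot rR &\;\to_S\; \#\ov{y} &&
  \text{if $\#x$ ends in $c$.} \label{right}
\end{align}
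The stacks are never empty, so a suitable $c$ always exists.

\medskip\noindent
\underline{Example 2}: Let $T=\{ab\to\lambda,\;a\to a,\;b\to b\}$ and $u=aabb$.
Each row shows the stacks after one more block has been appended.
\[
\begin{array}{l|l|l|l}
  \text{block} & \text{first stack} & \text{second stack} & \text{position}\\ \hline
                          & \#aabb & \#       & (aabb,\lambda)\\
  \ov{b}\,L_{b,b,\#}      & \#aab  & \#\ov{b} & (aab,b)\\
  L_{ab,\lambda,b}        & \#a    & \#\ov{b} & (a,b)\\
  b\,R_{b,b,a}            & \#ab   & \#       & (ab,\lambda)\\
  L_{ab,\lambda,\#}       & \#     & \#       & (\lambda,\lambda)
\end{array}
\]

The next lemma shows that the two stacks can be made equal only when the stored
string can be erased.

\begin{lemma}\label{sound}
Let $x,y\in A^*$. If $\#xW\approx_S\#\ov{y}W$ for some $W\in\Sigma^*$, then
$xy\to_T^*\lambda$.
\end{lemma}

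\begin{proof}
We may replace $W$ by its normal form, so we argue by induction on $|W|$ for
irreducible~$W$. There is nothing to prove if $xy=\lambda$. Otherwise the
stacks $X=\#x$ and $Y=\#\ov{y}$ end in different letters.

The strings $XW$ and $YW$ are distinct and contain equally many commands.
By~(a), every rewrite step deletes a command, so neither string rewrites to the
other. Since they are congruent and $S$ is convergent, both are reducible.

An lhs occurring in $XW$ must start in $X$, because $W$ is irreducible.
By~(a), it ends at the first command of~$W$. The same holds for~$YW$. Write
$W=s\,t\,W'$, where $t$ is that first command. We have found two left-hand
sides
\[ p\,s\,t \qquad\text{and}\qquad q\,s\,t, \]
where $p$ and $q$ are non-empty suffixes of $X$ and $Y$, respectively. As $p$
and $q$ end in different letters, these are the two left-hand sides that
contain~$t$, and their longest common suffix is~$st$. By~(b), $st$ is the block
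of~$t$.

If $t=L_{\ell,r,c}$, then $\{p,q\}=\{\ell,\ov{c}\}$. No letter of $A$ occurs in
$Y$, so $p=\ell$ and $q=\ov{c}$, and \eqref{left} applies. Symmetrically, if
$t=R_{\ell,r,c}$, then $p=c$ and $q=\ov{\ell}$, and \eqref{right} applies. In
both cases the block carries out a move from $(x,y)$ to some position
$(x',y')$. Hence
\[ xy\to_T x'y' \qquad\text{and}\qquad \#x'\,W'\approx_S\#\ov{y'}\,W'. \]
Since $W'$ is irreducible and shorter than $W$, the induction hypothesis gives
$x'y'\to_T^*\lambda$.
\end{proof}

\begin{theorem}\label{main}
The CT problem is undecidable for finite, convergent, dwindling string
rewriting systems. Moreover, it remains undecidable for one fixed such system,
with $\beta$ a fixed letter and $\alpha$ the only input.
\end{theorem}

\begin{proof}
We claim that the instance $(S,\#u,\#)$ has a solution if and only if
$u\to_T^*\lambda$. The ``only if'' direction is Lemma~\ref{sound} with $x=u$
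and $y=\lambda$.

For the ``if'' direction, note that the moves allowed by the rules $a\to a$
shift the cut by one letter either way. So any step $x\ell y\to_T xry$ can be
performed by shifting the cut to $(x\ell,y)$ and making a left move. Hence, if
$u\to_T^*\lambda$, some sequence of moves leads from $(u,\lambda)$ to
$(\lambda,\lambda)$. Let $W$ be the concatenation of the corresponding blocks.
By \eqref{left} and~\eqref{right}, $\#uW\to_S^*\#$ and $\#W\to_S^*\#$, so $W$
is a solution.

Finally, $S$ depends only on~$T$, and we have seen that the erasure problem is
undecidable for a fixed~$T$.
\end{proof}

The second assertion adds to the theorem of~\cite{AHN}, whose system is built
from the instance of the correspondence problem. The letter $\beta$ cannot be
shortened to~$\lambda$. That case is the \emph{fixed point problem}, which is
decidable for finite, convergent, dwindling systems~\cite{ACHNP}.

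\section{Common Equation Problem}
The second problem dual to unification in~\cite{AHN} is formulated there for
strings as follows.

\begin{description}[align=left]
\item[Input:] A finite string rewriting system $S$ over $\Sigma$, together
  with $\alpha_1,\alpha_2,\beta_1,\beta_2\in\Sigma^*$.
\item[Question:] Do the congruences $\alpha_1W_1\approx_S\alpha_2W_2$ and
  $\beta_1W_1\approx_S\beta_2W_2$ have a common solution $W_1,W_2\in\Sigma^*$?
\end{description}

As observed in~\cite{AHN}, the case $\alpha_2=\beta_2=\lambda$ is CT for
$\alpha_1$ and~$\beta_1$. Theorem~\ref{main} therefore carries over.

\begin{corollary}
There is a fixed finite, convergent, dwindling string rewriting system for
which the common equation problem, in the form above, is undecidable.
\end{corollary}

\end{document}
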